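# Monotone Construction of Arguments Is Exponential in Treewidth on Every Bounded-Degree Graph, Given a Large Constant Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-based algorithms build arguments from the table entries of a network using conjunction and disjunction. Their cost is exponential in treewidth. In this paper, I show that no construction with these two connectives does essentially better, on any graph of bounded degree. Specifically, consider a network with $n$ nodes and treewidth $w$, in which each node has $q$ ordinary states and each table entry for these states is a separate assumption. Once $q$ exceeds a constant that depends only on the degree, the smallest monotone circuit for the argument against an observation has size $2^{\Theta(\log n+w\log q)}$. The bound is unconditional, and $q$ may stay fixed while the graph grows. For unbounded degree, I obtain the lower bound with a polylogarithmic loss in the exponent. The proof gives a lifting theorem from systems of parity equations to monotone circuits in which the gadget has constant size and the number of variables plays no role.

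## 1 INTRODUCTION

Darwiche [1993] showed that a propositional database can be organized like a Bayesian network, and that its arguments can then be built by passing messages. The jointree form of this method takes time and space exponential in treewidth [Darwiche, 1998]. But logic has laws that arithmetic lacks, such as $\alpha\wedge\alpha\equiv\alpha$ and $\alpha\wedge(\alpha\vee\beta)\equiv\alpha$. One may therefore hope that, on some graphs, conjunction and disjunction can achieve much more than independence does. I show that they cannot, provided the degree is bounded and the number of states per node is at least a suitable constant.

I define the cost of an argument in Section 2, where I also state the main theorem and compare it with earlier work. In Section 3, I reduce it to a lifting theorem for parity systems. Sections 4 and 5 provide the two tools that this theorem needs, and Section 6 proves it. Finally, Section 7 draws consequences for truth maintenance, probabilistic reasoning, and circuit complexity.

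## 2 THE COST OF AN ARGUMENT

An argument database $\Delta$ consists of sentences $\alpha\supset\phi$, where $\alpha$ is about assumptions and $\phi$ is about the domain. It must not constrain the assumptions. The argument $\Delta(\phi)$ is the weakest sentence about assumptions that, together with $\Delta$, entails $\phi$ [Darwiche, 1993].

**Definition 1** *A <u>construction</u> is a sequence of sentences, each of which is a variable, **true**, **false**, or the conjunction or disjunction of two earlier sentences. Its <u>size</u> is its length, and its <u>output</u> is its last sentence. The <u>cost</u> of an argument is the least size of a construction whose output is equivalent to it.*

A construction is thus a monotone Boolean circuit. Sentences can be reused freely, and conjuncts can share assumptions. Up to a constant factor, size is the measure used in Theorem 9 of [Darwiche, 1993].

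### 2.1 Generic networks

The *family* of a node consists of the node and its parents. The *moral graph* joins any two nodes that belong to a common family. The treewidth of a network is that of its moral graph.

**Definition 2** *Let $\mathcal G$ be a directed acyclic graph. In the <u>generic network</u> on $\mathcal G$, each node has $q$ ordinary states and one idle state. For each node $i$ and each assignment $t$ of ordinary states to its family, there is an assumption $a_{i,t}$, and the database $\Delta$ contains $a_{i,t}\supset\neg t$. The observation $\delta$ says that no node is idle. The cost of $\Delta(\neg\delta)$ is written $\mathrm{cost}(\mathcal G,q)$.*

The idle state is never excluded, so $\Delta$ is an argument database. The argument against the observation is

$$\Delta(\neg\delta)\;\equiv\;\bigwedge_{t}\;\bigvee_i a_{i,t_i},\tag{1}$$

where $t$ ranges over assignments of ordinary states to all nodes, and $t_i$ is the restriction of $t$ to the family of $i$.

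When $q=2^c$, the same sentence arises in a network of binary nodes, as Darwiche defines them. Replace each node $i$ by $c$ unconstrained roots and a leaf $o_i$, whose parents are the roots that encode the family of $i$. Use the sentences $a_{i,t}\supset(t\supset\neg o_i)$, and observe that every $o_i$ is true.

### 2.2 The main theorem

**Theorem 1** *There is an absolute constant $q_0$ such that the following holds for every directed acyclic graph $\mathcal G$ with $n$ nodes and treewidth $w$.*

1. *$nq\le \mathrm{cost}(\mathcal G,q)\le 3nq^{w+1}$.*
2. *If the moral graph has a subgraph of treewidth $k$ and maximum degree at most $D$, where $D\ge1$, and if $q\ge q_0^D$, then*
$$\mathrm{cost}(\mathcal G,q)\ge q^{\,k/(2\cdot10^6D)}.$$

Part 1 is standard. Sentence (1) depends on all of its assumptions, and there are at least $nq$ and at most $nq^{w+1}$ of them. For the upper bound, eliminate the nodes in an order of width $w$. Each step disjoins the tables that mention a node and conjoins over the states of that node. Each of the $2n$ original and intermediate tables is consumed once, at a charge of at most $q^{w+1}$ connectives.

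Part 2 is the subject of this paper. Taking the subgraph to be the whole moral graph gives:

**Corollary 1** *Fix $D$. For all graphs whose moral graph has degree at most $D$, and all $q\ge q_0^D$,*
$$\log\mathrm{cost}(\mathcal G,q)=\Theta(\log n+w\log q).$$
*In particular, for fixed $q\ge q_0^D$, a class of such graphs has arguments of polynomial cost precisely when $w=O(\log n)$.*

Every graph of treewidth $w$ has a subgraph of degree at most three and treewidth $\Omega(w/\mathrm{polylog}\,w)$ [Chekuri and Chuzhoy, 2015]. Therefore:

**Corollary 2** *For every graph $\mathcal G$ and every $q\ge q_0^3$, $\mathrm{cost}(\mathcal G,q)\ge q^{\Omega(w/\mathrm{polylog}\,w)}$.*

Some condition on $q$ is necessary.

**Example 1** Take a cubic expander, and replace each edge by a leaf whose parents are the ends of the edge. The result has bounded degree and treewidth $\Omega(n)$. Let $q=2$. After the leaves are eliminated, (1) says that a set of clauses of length at most two is unsatisfiable, each clause being switched on by a conjunction of assumptions. This happens precisely when some literal and its negation reach each other in the implication graph. Warshall's algorithm expresses this with $O(n^3)$ connectives.

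Earlier lower bounds in terms of treewidth are of three kinds.

The first kind assumes a hypothesis from complexity theory [Chandrasekaran *et al.*, 2008; Marx, 2010].

The second kind concerns decomposable circuits [Amarilli *et al.*, 2020; Berkholz and Vinall-Smeeth, 2025] or monotone arithmetic circuits [Komarath *et al.*, 2022]. These bounds have exponents linear in treewidth, but their models do not allow free use of the two laws in Section 1.

The third kind, which is the closest, concerns monotone Boolean circuits. It uses the approximation method [Razborov, 1985] or lifting [Garg *et al.*, 2018; Göös *et al.*, 2019; Lovett *et al.*, 2022; de Rezende and Vinyals, 2025]. These results need a number of states that grows with the instance. Beame and Koroth [2023] identify an obstacle to making that number constant. Constant-size gadgets have been used for monotone depth and formula size [Göös and Pitassi, 2014; Pitassi and Robere, 2017], but such bounds do not cover constructions that reuse sentences.

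## 3 PARITY SYSTEMS

Let $E$ be a finite set of variables $\zeta_e$ with values $\pm1$, and write $\zeta^A=\prod_{e\in A}\zeta_e$.

**Definition 3** *A <u>parity system</u> is a list of equations $\zeta^{A_v}=\sigma_v$, where $v\in V$ and $\sigma_v=\pm1$. An equation is <u>$k$-derivable</u> if it can be obtained from these equations and $1=1$ by multiplying two equations at a time, so that every equation used has at most $k$ variables. The system is <u>$k$-consistent</u> if $1=-1$ is not $k$-derivable.*

This is the Gaussian width of Ben-Sasson and Impagliazzo [1999].

### 3.1 The lifting theorem

Each variable will be replaced by a pointer into a table of signs, as in [Raz and McKenzie, 1999; Sherstov, 2011]. Fix an even number $m$.

A *world* $y$ assigns a sign $y(e,i,j)$ to each $e\in E$ and $i,j\in[m]$. A *label* is a triple $(i,j,u)\in[m]\times[m]\times\{\pm1\}$. In world $y$, this label gives variable $e$ the value $u\,y(e,i,j)$. Introduce a Boolean variable $b_{v,\ell}$ for each equation $v$ and each labelling $\ell$ of $A_v$.

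**Definition 4** *The <u>positive input</u> of a labelling of $E$ makes $b_{v,\ell}$ true precisely when $\ell$ is its restriction to $A_v$. The <u>negative input</u> of a world $y$ makes $b_{v,\ell}$ true precisely when the values given by $\ell$ in $y$ satisfy equation $v$. A <u>separator</u> is a construction whose output is true on all positive inputs and false on all negative inputs.*

**Theorem 2** *There is an absolute even constant $m_0$ with the following property. Let $d\ge1$, and let a $6d$-consistent parity system have at most $d$ variables per equation. For every even $m\ge m_0$, every separator has size at least $m^{d/12000}$.*

Neither $m_0$ nor the bound depends on $|E|$. This matters because a network can be far larger than its treewidth.

### 3.2 From treewidth to parity

The Tseitin system of a connected graph has one variable for each edge and one equation for each vertex $v$. The set $A_v$ consists of the edges at $v$, and $\sigma_v=-1$ for exactly one vertex. The product of all equations is $1=-1$, so there is no solution. The following fact is standard.

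**Lemma 1** *If a connected graph has degree at most $k$ and treewidth at least $4k$, where $k\ge1$, then its Tseitin system is $k$-consistent.*

**Proof.** By [Seymour and Thomas, 1993], there is a family of nonempty connected vertex sets such that any two members intersect or are joined by an edge, and no $4k$ vertices meet all members.

Let $\partial W$ be the set of edges with exactly one end in $W$. A member that avoids the ends of $\partial W$ lies wholly inside or wholly outside $W$. All such members lie on the same side, since members on opposite sides could neither intersect nor be joined. Call $W$ *small* if $|\partial W|\le k$ and these members lie outside $W$. The empty set and all singletons are small, but $V$ is not.

Suppose that $W,W'$ are small and $|\partial W\triangle\partial W'|\le k$. Some member avoids the at most $4k$ ends of $\partial W\cup\partial W'$, and it lies outside $W\cup W'$. Since $\partial(W\triangle W')=\partial W\triangle\partial W'$, the set $W\triangle W'$ is small.

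Hence every $k$-derivable equation has the form $\zeta^{\partial W}=\prod_{v\in W}\sigma_v$ with $W$ small. If $\partial W$ is empty, connectedness forces $W$ to be empty, and the equation is $1=1$. ∎

**Proof of Theorem 1, Part 2, from Theorem 2.** Put $q_0=2m_0^2$. If $k<24D$, Part 1 suffices. Otherwise, let $\mathcal H$ be a connected component of the subgraph with treewidth $k$, and put $d=\lfloor k/24\rfloor$. Then $d\ge D$ and $d\ge k/48$. By Lemma 1, the Tseitin system of $\mathcal H$ is $6d$-consistent.

Let $m$ be the largest even number with $(2m^2)^D\le q$. Then $m\ge m_0$ and $q<(2(m+2)^2)^D\le m^{3D}$. For each vertex $v$ of $\mathcal H$, fix a map from its ordinary states onto the labellings of $A_v$.

Take a construction for (1). Exchange $\wedge$ with $\vee$, and **true** with **false**. The output becomes $\bigvee_t\bigwedge_i a_{i,t_i}$. Now substitute for each assumption $a_{i,t}$:

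- **false**, if two members of the family of $i$ are adjacent in $\mathcal H$ and their states in $t$ give different labels to the edge between them;
- otherwise $b_{i,\ell}$, if $i$ is in $\mathcal H$ and its state in $t$ gives the labelling $\ell$;
- otherwise **true**.

Every edge of $\mathcal H$ lies within a family. The output is therefore equivalent to $\bigvee_\ell\bigwedge_v b_{v,\ell|A_v}$, where $\ell$ ranges over labellings of $E$. It is true on positive inputs. It is false on negative inputs because the system has no solution. By Theorem 2, the size is at least
$$m^{d/12000}\ge q^{\,k/(3\cdot48\cdot12000\,D)}\ge q^{\,k/(2\cdot10^6D)}.\qquad∎$$

The plan for Theorem 2 is as follows. Each sentence of a separator is assigned a polynomial of degree $d$, which describes the worlds in which the sentence is false. A positive input supplies a seminorm on polynomials, and I show that true sentences have small seminorm. A conjunction may double this seminorm, so it must be reduced again at each step. As in [Razborov, 1985], this is done by discarding a few inputs. Section 4 discards negative inputs, and Section 5 discards positive ones.

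## 4 INDEPENDENCE AND SMALL PROBABILITIES

From here on, fix a system as in Theorem 2 and assume $\ln m\ge5$. Random choices are uniform unless stated otherwise.

A real function of a vector $z$ of signs has a Fourier expansion $g=\sum_T\hat g(T)z^T$. The symbol $g^{\le d}$ denotes the terms with $|T|\le d$, and $\|g\|_p=(\mathbb E|g|^p)^{1/p}$.

Call the elements of $K=E\times[m]$ *cells*. A world has $m$ signs in each cell.

**Definition 5** *A <u>window</u> is a map $\omega:K\to[m]$. The <u>view</u> of world $y$ through $\omega$ is $\xi=(\omega,z)$, where $z(c)=y(c,\omega(c))$ for each cell $c$. For independent $y$ and $\omega$, and a set $Y$ of worlds, put*
$$g_{Y,\omega}(z)=\Pr[\,y\in Y\mid \xi=(\omega,z)\,].$$

**Lemma 2** $\mathbb E_\omega\|g_{Y,\omega}-g_{Y,\omega}^{\le d}\|_2^2\le m^{-d}$.

**Proof.** The coefficient of $g_{Y,\omega}$ at $T\subseteq K$ is the coefficient of the indicator of $Y$ at $\{(c,\omega(c)):c\in T\}$. A given set of size $t$ arises in this way with probability at most $m^{-t}$. Apply Parseval's identity. ∎

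The next lemma plays the role that sunflowers play in earlier proofs. It is a removal statement in the spirit of [Friedgut and Regev, 2018]. Its proof places a variable between a view and a world that makes them conditionally independent. I took the idea of comparing entropies at such a midpoint from the work of Conforti [2019] on Schrödinger bridges.

**Lemma 3** *Let $\mathcal V$ be a set of views, $Y$ a set of worlds, and $0<\eta\le1$. Suppose that $\Pr[y\in Y\mid\xi]\le\eta$ for all $\xi\in\mathcal V$, and $\Pr[\xi\in\mathcal V\mid y]\le\eta$ for all $y\in Y$. Then*
$$\Pr[\xi\in\mathcal V,\ y\in Y]\le\eta^{5/4}.$$

**Proof.** Assume that the probability is positive, and write it as $e^{-L}$. Independently for each cell $c$, choose a random set $Z_c\subset[m]$ of size $m/2$ that contains $\omega(c)$. Let $\mu$ consist of these sets and the signs $y(c,j)$ with $j\in Z_c$. Given $\mu$, the window is uniform on $\prod_cZ_c$ and independent of the remaining signs. Thus $\xi$ and $y$ are independent given $\mu$.

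Now condition on $\xi\in\mathcal V$ and $y\in Y$. The conditional independence persists, and the law of the sets $Z_c$ given $(\xi,y)$ is unchanged. Let $\mathrm{KL}$ denote the relative entropy, possibly conditional, of the new distribution with respect to the old one. Then $\mathrm{KL}(\xi,y)=\mathrm{KL}(\xi,\mu,y)=L$. By the chain rule and conditional independence,

$$\begin{aligned}L&=\mathrm{KL}(\xi,\mu)+\mathrm{KL}(y,\mu)-\mathrm{KL}(\mu)\\&\le 2L-\mathrm{KL}(y\mid\xi)-\mathrm{KL}(\xi\mid y)+\mathrm{KL}(\mu\mid\xi)+\mathrm{KL}(\mu\mid y).\end{aligned}$$

I claim that

$$\mathrm{KL}(\mu\mid\xi)\le\tfrac12\mathrm{KL}(y\mid\xi),\qquad \mathrm{KL}(\mu\mid y)\le\tfrac14\mathrm{KL}(\xi\mid y).\tag{2}$$

This gives $L\ge\frac12\mathrm{KL}(y\mid\xi)+\frac34\mathrm{KL}(\xi\mid y)$. By hypothesis, both relative entropies on the right are at least $\ln(1/\eta)$, and the lemma follows.

*The first inequality in (2).* Fix $\xi$. The unseen signs $y_1,y_2,\ldots$ are independent under the old distribution. The sets $Z_c$ reveal each of them with probability at most $1/2$, and this choice is independent of $y$. By the chain rule and convexity, the revealed signs have relative entropy at most $\sum_{r\text{ revealed}}\mathrm{KL}(y_r\mid y_{<r})$. The expectation of this sum is at most half of the full sum.

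*The second inequality in (2).* Consider first one cell whose pointer $\omega(c)$ has law $p$. Put $\beta=\sum_j(p_j-1/m)^2$. The set $Z_c$ has density $2p(Z_c)$ with respect to a uniform set of size $m/2$. Its relative entropy is at most the variance of this density, which is $m\beta/(m-1)$.

The pointer has relative entropy $\frac1m\sum_j\varphi(mp_j)$, where $\varphi(t)=t\ln t-t+1$. The ratio
$$\frac{\varphi(t)}{(t-1)^2}=\int_0^1\frac{1-r}{1+r(t-1)}\,dr$$
decreases in $t$, so on $[0,m]$ it is at least $\varphi(m)/(m-1)^2\ge(\ln m-1)/(m-1)$. The relative entropy of the pointer is therefore at least $(\ln m-1)\,m\beta/(m-1)$, which is at least four times that of $Z_c$.

The passage to many cells is the usual one [Ahlswede and Gács, 1976]. Fix $y$ and order the cells. Then
$$\sum_c\mathrm{KL}(Z_c\mid Z_{<c})\le\tfrac14\sum_c\mathrm{KL}(\omega(c)\mid Z_{<c})\le\tfrac14\sum_c\mathrm{KL}(\omega(c)\mid\omega_{<c}).$$
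The last step uses convexity and the independence of $Z_{<c}$ from $\omega(c)$ given $\omega_{<c}$. Averaging over $y$ proves (2). ∎

**Corollary 3** *Let $0<\tau\le\theta\le1$. Every set $Y$ of worlds has a subset $Y'$ with $\Pr[y\in Y\setminus Y']\le\theta$ and*
$$\mathbb E_{\omega,z}\big[g_{Y',\omega}(z)\,\mathbf 1\{g_{Y,\omega}(z)\le\tau\}\big]\le(\tau/\theta)^{5/4}.$$

**Proof.** Let $\mathcal V$ consist of the views with $g_{Y,\omega}(z)\le\tau$. Then $\Pr[\xi\in\mathcal V,\ y\in Y]\le\tau$. Discard from $Y$ the worlds with $\Pr[\xi\in\mathcal V\mid y]>\tau/\theta$. By Markov's inequality, they have probability at most $\theta$. Apply Lemma 3 with $\eta=\tau/\theta$. ∎

## 5 REDUCING ERRORS

All functions in this section are defined on $\{\pm1\}^K$. I write $A\lesssim B$ when $A\le C^dB$ for an absolute constant $C$. In particular, $C$ does not depend on $m$ or $|E|$.

I use hypercontractivity in the following form [O'Donnell, 2014, Theorems 9.21 and 9.22]. For each fixed $p$, every polynomial $R$ of degree at most $6d$ in uniform signs satisfies

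$$\|R\|_p\lesssim\|R\|_1.\tag{3}$$

### 5.1 The seminorm of a probe

For $|A|\le6d$, put $\lambda(A)=\sigma$ if $\zeta^A=\sigma$ is $6d$-derivable, and $\lambda(A)=0$ if neither sign is derivable. Consistency makes this well defined. We have $\lambda(\emptyset)=1$ and $\lambda(A_v)=\sigma_v$. Moreover,

$$\lambda(A\triangle B)=\lambda(A)\lambda(B)\quad\text{if }\lambda(A)\ne0\text{ and }|A|,|B|,|A\triangle B|\le6d.\tag{4}$$

Indeed, multiplication by the equation for $A$ turns an equation for $B$ into one for $A\triangle B$, and conversely. This is the pseudo-expectation of Grigoriev [2001] and Schoenebeck [2008].

For $T\subseteq K$, let $\bar T$ be the set of those $e$ for which $T$ contains an odd number of cells $(e,i)$. For a polynomial $R$ of degree at most $6d$, define
$$\Lambda R=\sum_T\lambda(\bar T)\hat R(T)z^T.$$
The operator $\Lambda$ is self-adjoint and preserves expectations. It increases neither degree nor $\|\cdot\|_2$, and $\Lambda^3=\Lambda$.

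**Lemma 4**

1. *If $\deg R\le3d$, then $\Lambda(R^2)\ge0$ pointwise.*
2. *If $R'$ is in the image of $\Lambda$ and $\deg R+\deg R'\le6d$, then $\Lambda(R'R)=\Lambda R'\cdot\Lambda R$ and $\Lambda^2(R'R)=R'\cdot\Lambda^2R$.*

**Proof.** For sets of at most $3d$ cells, write $T\sim T'$ when $\lambda(\bar T\triangle\bar T')\ne0$. By (4), this is an equivalence relation. Choose a representative $T_0$ in each class. By (4) again,
$$\Lambda(R^2)=\sum_{T_0}\Big(\sum_{T\sim T_0}\lambda(\bar T\triangle\bar T_0)\hat R(T)z^T\Big)^2.$$
The first identity in Part 2 is (4) applied to pairs of monomials. Applying it twice, with $\Lambda^2R'=R'$, gives the second. ∎

**Definition 6** *A <u>probe</u> $x$ chooses $i_e\in[m]$ and $u_e=\pm1$ for each $e\in E$. Given $x$, let $z$ be uniform subject to $z(e,i_e)=u_e$ for all $e$. For $\deg R\le3d$, put*
$$[R]_x=\big(\mathbb E[\Lambda(R^2)(z)\mid x]\big)^{1/2}.$$

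By Lemma 4, this is a seminorm, and $[1]_x=1$. When $x$ is uniform, so is $z$. Hence

$$\mathbb E_x[R]_x^2=\|R\|_2^2.\tag{5}$$

### 5.2 The reduction step

Suppose that $g\le h$, and that $g$ has very little mass where $h$ is small. The next lemma says that, for most probes, a seminorm of $2\varepsilon$ for $h$ forces a seminorm of $\varepsilon$ for $g$.

**Lemma 5** *Let $0<\varepsilon,\tau\le1$ and $m^{-d}\le\varepsilon^{16}$. Let $0\le g\le h\le2$, and put $P=g^{\le d}$ and $H=h^{\le d}$. Suppose that*
$$\|g-P\|_2\le\varepsilon^8,\qquad\|h-H\|_2\le\varepsilon^8,\qquad\mathbb E\big[g^4\,\mathbf 1\{h\le\tau\}\big]\le\rho.$$
*Let $\nu\ge\varepsilon$, and let $X$ be the set of probes with $[H]_x\le2\varepsilon$ and $\nu<[P]_x\le2\nu$. Then*
$$\Pr[x\in X]^7\lesssim\frac{\sqrt\rho}{\varepsilon^2}+\frac{\varepsilon^2}{\tau^2}.$$

**Proof.** Using the joint law in Definition 6 with $x$ uniform, define
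$$f(z)=\Pr[x\in X\mid z],\quad F=f^{\le d},\quad\psi=\Lambda F,\quad U=\Lambda^2F,\quad Q=\Lambda(P^2).$$
Here $0\le f\le1$ and $Q\ge0$. The polynomials $F,\psi,U,P,H$ have degree at most $d$, and $Q$ has degree at most $2d$. By (3), each has $p$-norm $\lesssim1$ for every fixed $p$.

*Step 1: truncation is harmless.* We have $\hat f(T)=\mathbb E_x[\mathbf 1_X\chi_T]$, where
$$\chi_T(x)=\mathbb E[z^T\mid x]=\prod_{(e,i)\in T}u_e\mathbf 1\{i_e=i\}.$$
The functions $\chi_T$ are pairwise orthogonal, and $\mathbb E\chi_T^2\le m^{-|T|}$. Bessel's inequality gives $\sum_Tm^{|T|}\hat f(T)^2\le1$. Therefore $\|f-F\|_2\le m^{-d/2}\le\varepsilon^8$.

Let $(a,A)$ be any of the pairs $(f,F)$, $(g,P)$, $(h,H)$, and let $1\le j\le4$. If $\|R\|_4\lesssim1$, then

$$\big|\mathbb E[(a^j-A^j)R]\big|\le\|a-A\|_2\,\Big\|\sum_{r<j}a^rA^{j-1-r}\Big\|_4\,\|R\|_4\lesssim\varepsilon^8.\tag{6}$$

Every $R$ to which I apply (6) has $\|R\|_4\lesssim1$, by (3) and Hölder's inequality.

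*Step 2: the product $\psi H$ is small.* By self-adjointness,
$$\|\psi H\|_2^2=\mathbb E\big[F\,\Lambda(\psi H\cdot H)\big].$$
By (6), replacing $F$ with $f$ changes the right side by $\lesssim\varepsilon^8$. The form $(R,R')\mapsto\mathbb E[f\Lambda(RR')]$ is positive semidefinite by Lemma 4. Hence
$$\mathbb E\big[f\Lambda(\psi H\cdot H)\big]\le\mathbb E\big[f\Lambda((\psi H)^2)\big]^{1/2}\;\mathbb E\big[f\Lambda(H^2)\big]^{1/2}\le\|\psi H\|_2\cdot2\varepsilon.$$
The first factor was bounded using $f\le1$. The second was bounded using $\mathbb E[f\Lambda(H^2)]=\mathbb E_x\big[\mathbf 1_X[H]_x^2\big]$. Solving the resulting quadratic inequality gives $\|\psi H\|_2\lesssim\varepsilon$. By (3) and (6),
$$\mathbb E[\psi^4h^4]\lesssim\varepsilon^4.$$

*Step 3: an upper bound on $\mathbb E[U^4Q]$.* Since $g\le h$, we have pointwise
$$g^2\le g^2\,\mathbf 1\{h\le\tau\}+h^4/\tau^2.$$
Multiply by $\psi^4$ and take expectations. By Cauchy–Schwarz, the first term contributes at most $\|\psi\|_8^4\sqrt\rho$. Step 2 bounds the second, and (6) lets us replace $g$ by $P$ on the left.

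Four applications of Lemma 4 give $\Lambda(\psi^4P^2)=U^4Q$. Therefore

$$\mathbb E[U^4Q]=\mathbb E[\psi^4P^2]\lesssim\Gamma,\qquad\text{where }\Gamma=\sqrt\rho+\varepsilon^4/\tau^2.\tag{7}$$

*Step 4: an upper bound on $\mathbb E[|U|Q^2]$.* Fix $x\in X$. Then $Q$ is a nonnegative polynomial of degree at most $2d$ in the signs that $x$ leaves free, and its mean is $[P]_x^2\le4\nu^2$. By (3), $\mathbb E[Q^4\mid x]\lesssim\nu^8$. Thus $\mathbb E[f^2Q^4]\le\mathbb E[fQ^4]\lesssim\nu^8$. Since $\varepsilon\le\nu$, (6) gives $\mathbb E[F^2Q^4]\lesssim\nu^8$.

Two applications of Lemma 4 give $UQ^2=\Lambda^2(FQ^2)$. Therefore

$$\mathbb E[|U|Q^2]\le\|UQ^2\|_2\le\|FQ^2\|_2\lesssim\nu^4.\tag{8}$$

*Step 5: conclusion.* Let $\alpha=\Pr[x\in X]$. By the definition of $X$, $\alpha\nu^2\le\mathbb E[fQ]$. By (6), the right side differs by $\lesssim\varepsilon^8$ from
$$\mathbb E[FQ]=\mathbb E[F\,\Lambda^2Q]=\mathbb E[UQ].$$
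Now $|U|Q=(U^4Q)^{1/7}(|U|Q^2)^{3/7}$. Hölder's inequality, (7), and (8) give
$$\alpha\nu^2\lesssim\Gamma^{1/7}\nu^{12/7}+\varepsilon^8.$$
Dividing by $\nu^2$ and using $\nu\ge\varepsilon$ yields $\alpha\lesssim(\Gamma/\varepsilon^2)^{1/7}+\varepsilon^6$. The first term dominates because $\Gamma\ge\varepsilon^4$. ∎

## 6 BOUNDING SEPARATORS

I now prove Theorem 2. Put
$$\theta=m^{-d/6000},\qquad\varepsilon=\theta^{330},\qquad\tau=\theta^{320},\qquad\rho=\theta^{1356}.$$
Note that $m^{-d}\le\varepsilon^{16}$. Let $C^d$ be the factor hidden in the conclusion of Lemma 5. Choose $m_0$ so large that $\theta\le10^{-4}$ and $2C^d\theta^4\le1$ for all $m\ge m_0$ and $d\ge1$.

Suppose that a separator has size $S<1/(10\theta)$. I derive a contradiction. This suffices because $1/(10\theta)\ge\theta^{-1/2}=m^{d/12000}$.

**Discarding worlds.** Assign a set $Y_\gamma$ of worlds to each sentence $\gamma$ of the separator, in order. For a variable or a constant, take the worlds on whose negative input it is false. Otherwise put
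$$Y^\circ_\gamma=\begin{cases}Y_{\gamma_1}\cup Y_{\gamma_2}&\text{if }\gamma=\gamma_1\wedge\gamma_2,\\ Y_{\gamma_1}\cap Y_{\gamma_2}&\text{if }\gamma=\gamma_1\vee\gamma_2,\end{cases}$$
and let $Y_\gamma\subseteq Y^\circ_\gamma$ be the subset given by Corollary 3.

By induction, a world that is never discarded belongs to $Y_\gamma$ whenever $\gamma$ is false on its negative input. Hence the output sentence satisfies

$$\Pr[y\notin Y_{\rm out}]\le S\theta.\tag{9}$$

**Choosing a window.** For a window $\omega$, abbreviate $g_\gamma=g_{Y_\gamma,\omega}$, $g^\circ_\gamma=g_{Y^\circ_\gamma,\omega}$, and $P_\gamma=g_\gamma^{\le d}$. Call $\omega$ *good* if:

- $\|g_\gamma-P_\gamma\|_2\le\varepsilon^8/2$ for every sentence $\gamma$;
- $\mathbb E_z\big[g_\gamma\mathbf 1\{g^\circ_\gamma\le\tau\}\big]\le(\tau/\theta)^{5/4}/\theta$ for every conjunction or disjunction $\gamma$.

By Lemma 2 and Markov's inequality, the first condition fails for a given $\gamma$ with probability at most $4m^{-d}/\varepsilon^{16}=4\theta^{720}\le\theta$. By Corollary 3, the second fails with probability at most $\theta$. So $\omega$ is good except with probability $2S\theta$.

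**Discarding probes.** Fix a good window. For a conjunction $\gamma$, consider $h=g_{\gamma_1}+g_{\gamma_2}$. For a disjunction, consider each of $h=g_{\gamma_1}$ and $h=g_{\gamma_2}$. Call a probe *bad* for $(\gamma,h)$ if
$$[h^{\le d}]_x\le2\varepsilon\quad\text{and}\quad[P_\gamma]_x>\varepsilon.$$

In every case $g_\gamma\le g^\circ_\gamma\le h$ and $\|h-h^{\le d}\|_2\le\varepsilon^8$. Moreover,
$$\mathbb E\big[g_\gamma^4\,\mathbf 1\{h\le\tau\}\big]\le\tau^3(\tau/\theta)^{5/4}/\theta\le\rho.$$
So Lemma 5 applies. For each $\nu\ge\varepsilon$, the bad probes with $\nu<[P_\gamma]_x\le2\nu$ have probability at most
$$\big(C^d(\theta^{18}+\theta^{20})\big)^{1/7}\le\theta^2.$$
At most $331\log_2(1/\theta)+1\le1/\theta$ such intervals cover $(\varepsilon,1/\theta]$. By (5), the probes with $[P_\gamma]_x>1/\theta$ have probability at most $\theta^2$. Thus a probe is bad for a given $(\gamma,h)$ with probability at most $2\theta$, and bad for some pair with probability at most $4S\theta$.

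**The output has large seminorm.** Truncation does not increase $\|\cdot\|_2$. So (5) and (9) give
$$\mathbb E_{\omega,x}[1-P_{\rm out}]_x^2\le\mathbb E_\omega\|1-g_{\rm out}\|_2^2\le\Pr[y\notin Y_{\rm out}]\le S\theta.$$
Except with probability $4S\theta$, we have $[1-P_{\rm out}]_x\le1/2$, and hence $[P_{\rm out}]_x\ge1/2$.

The three failure probabilities sum to at most $10S\theta<1$. We can therefore fix a good window $\omega$ and a probe $x$ that is bad for no pair, such that $[P_{\rm out}]_x\ge1/2$.

**True sentences have small seminorm.** Give each $e\in E$ the label $(i_e,\omega(e,i_e),u_e)$, and consider the positive input of this labelling. I show by induction that $[P_\gamma]_x\le\varepsilon$ for every sentence $\gamma$ that is true on this input.

If $\gamma$ is **true**, then $P_\gamma=0$.

If $\gamma$ is a true variable $b_{v,\ell}$, then $\ell$ agrees with the labelling, and
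$$g_\gamma(z)=\tfrac12\Big(1-\sigma_v\prod_{e\in A_v}u_e\,z(e,i_e)\Big).$$
This function takes values in $\{0,1\}$ and has degree at most $d$, so $P_\gamma^2=P_\gamma=g_\gamma$. The operator $\Lambda$ multiplies the product by $\lambda(A_v)=\sigma_v$, and the product equals $1$ given $x$. Hence $[P_\gamma]_x=0$.

If $\gamma$ is a true conjunction, both conjuncts are true, and $[P_{\gamma_1}+P_{\gamma_2}]_x\le2\varepsilon$. If $\gamma$ is a true disjunction, some disjunct $\gamma_j$ is true, and $[P_{\gamma_j}]_x\le\varepsilon$. In either case $[P_\gamma]_x\le\varepsilon$, because $x$ is not bad.

The output is true on every positive input. Therefore $1/2\le[P_{\rm out}]_x\le\varepsilon$, which is the required contradiction. ∎

## 7 APPLICATIONS OF THE LOWER BOUND

In the first two applications, the moral graph has degree at most a fixed $D$, and $q\ge q_0^D$.

### 7.1 Truth maintenance

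A truth maintenance system may introduce new atoms and cyclic justifications. Neither device removes the dependence on treewidth.

**Corollary 4** *Suppose that a set of definite Horn rules derives a designated atom from precisely those sets of assumptions that make (1) true. Then its total length is at least $q^{\Omega(w)}$, whatever auxiliary atoms it uses.*

**Proof.** If the total length is $L$, forward chaining stops within $L$ rounds, and each round can be expressed with $O(L)$ connectives. This gives a construction of size $O(L^2)$. Apply Corollary 1. ∎

### 7.2 Probabilistic reasoning

Consider Bayesian networks with the graph and states of Definition 2.

**Corollary 5** *Suppose that a circuit applies binary $+$, $\times$, $\max$, and $\min$ to table entries and nonnegative constants. If, for all tables, its output is positive precisely when $\Pr(\delta)>0$, then its size is at least $q^{\Omega(w)}$. In particular, this holds if it approximates $\Pr(\delta)$ within any finite factor.*

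**Proof.** Let each entry for an ordinary state be $0$ or $1/(q+1)$. The entries for idle states are then always positive. Record at each gate only whether its value is positive. This turns $+$ and $\max$ into disjunction, and $\times$ and $\min$ into conjunction. The resulting construction computes the dual of (1), which has the same cost. ∎

### 7.3 Circuit complexity

Take the Tseitin system of a cubic expander with $n$ vertices, whose treewidth is $\Omega(n)$, and put $m=m_0$. There are $N=\Theta(n)$ variables $b_{v,\ell}$. Each of them stands for a parity equation in three signs of an unknown world.

Consider the monotone function that is true when the equations of the true variables have no common solution. Gaussian elimination computes it in polynomial time. It is true on positive inputs and false on negative inputs. By Lemma 1 and Theorem 2, its monotone circuits have size $2^{\Omega(N)}$.

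The best published bound that I know for an explicit monotone function of $N$ variables is $2^{N^{1/2-o(1)}}$ [Cavalar *et al.*, 2022]. For monotone formulas, $2^{\Omega(N)}$ is due to Pitassi and Robere [2017].

## CONCLUSION

I have shown that treewidth determines the cost of building an argument by conjunction and disjunction, up to a polynomial. This holds for the generic network on every graph of bounded degree, once the number of states exceeds a constant. In this setting, no such construction improves on independence-based reasoning by more than a polynomial.

The constants are very large, and I have not tried to improve them. For unbounded degree, a polylogarithmic gap remains in the exponent. The results do not cover negation or subtraction, and this restriction appears to matter: a recent preprint reports subexponential arithmetic circuits for sparse sums of local factors when cancellation is allowed [arXiv:2612.34699].

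## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4.

Amarilli, A., Capelli, F., Monet, M., and Senellart, P. (2020). Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64.

arXiv:2612.34699 (2026). A refutation of #ETH via ring CSPs, and its algorithmic consequences.

Beame, P. and Koroth, S. (2023). On disperser/lifting properties of the index and inner-product functions. *ITCS*.

Ben-Sasson, E. and Impagliazzo, R. (1999). Random CNF's are hard for the polynomial calculus. *FOCS*.

Berkholz, C. and Vinall-Smeeth, H. (2025). Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

Cavalar, B., Kumar, M., and Rossman, B. (2022). Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84.

Chandrasekaran, V., Srebro, N., and Harsha, P. (2008). Complexity of inference in graphical models. *UAI*.

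Chekuri, C. and Chuzhoy, J. (2015). Degree-3 treewidth sparsifiers. *SODA*.

Conforti, G. (2019). A second order equation for Schrödinger bridges with applications to the hot gas experiment and entropic transportation cost. *Probability Theory and Related Fields* 174.

Darwiche, A. (1993). Argument calculus and networks. *UAI*.

Darwiche, A. (1998). Model-based diagnosis using structured system descriptions. *Journal of Artificial Intelligence Research* 8.

de Rezende, S. and Vinyals, M. (2025). Lifting with colourful sunflowers. *CCC*.

Friedgut, E. and Regev, O. (2018). Kneser graphs are like Swiss cheese. *Discrete Analysis*.

Garg, A., Göös, M., Kamath, P., and Sokolov, D. (2018). Monotone circuit lower bounds from resolution. *STOC*.

Göös, M., Kamath, P., Robere, R., and Sokolov, D. (2019). Adventures in monotone complexity and TFNP. *ITCS*.

Göös, M. and Pitassi, T. (2014). Communication lower bounds via critical block sensitivity. *STOC*.

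Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259.

Komarath, B., Pandey, A., and Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*.

Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. (2022). Lifting with sunflowers. *ITCS*.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing* 6.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pitassi, T. and Robere, R. (2017). Strongly exponential lower bounds for monotone computation. *STOC*.

Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica* 19.

Razborov, A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

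Seymour, P. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B* 58.

Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing* 40.
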